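\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\overline{U}}
\newcommand{\lo}{\underline{U}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Distributed Personalized Optimization with\\ Nonparametric Convex Models\\ and No Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ agents repeatedly chooses a common decision in a compact subset of the unit ball of $\R^n$. It minimizes a known time-varying engineering cost plus the unknown dissatisfaction of its users. The users' functions are only assumed convex and Lipschitz, and they are observed at the implemented decisions through sub-Gaussian noise. Engineering costs and decision sets may be nonconvex, and no excitation condition is imposed. We give an algorithm, based on exact network averaging and a confidence band for convex regression, that announces at each time a high-probability bound (a certificate) on its own suboptimality. Fix $n$, $N$ and the noise level, and ignore logarithmic factors. If the engineering data are i.i.d., or stationary and geometrically mixing, the expected dynamic regret is at most of order $T^{(n+2)/(n+4)}$, which is minimax optimal. For arbitrary engineering sequences, the certificates sum to at most $T^{(n+3)/(n+5)}$, which is optimal among certified algorithms. For $n\ge2$, no algorithm, certified or not, attains the stationary exponent on all sequences; the exact exponent without certificates is left open. The upper bounds rest on a geometric lemma that limits how often any trajectory can visit points where a convex function is still uncertain.
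\end{abstract}

\section{Introduction}

Systems that serve people, such as buildings, power grids and vehicle fleets, must balance an engineering objective against the comfort of their users. The engineering objective is known but changes with prices, weather and demand. Comfort is stable, but it can be learned only from noisy reactions to the decisions that are taken. The learner therefore has little control over its own data.

We consider the distributed personalized problem
\begin{equation}\label{problem}
\min_{x\in\XX_t}\ f(x;t):=\frac1N\sum_{i=1}^N\big(V_i(x;t)+U_i(x)\big),\qquad t=1,\dots,T,
\end{equation}
where agent $i$ knows its engineering cost $V_i(\cdot;t)$ but not its user's dissatisfaction $U_i$. The agents implement a common decision $x_t$, and each receives a noisy value of $U_i(x_t)$. Performance is measured by the dynamic regret per user,
\[
R_T:=\sum_{t=1}^T r_t,\qquad r_t:=f(x_t;t)-\min_{x\in\XX_t}f(x;t).
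\]

Notarnicola, Simonetto, Farina and Notarstefano~\cite{source} introduced the network problem and combined gradient tracking with recursive least squares. Their learning guarantee needs two hypotheses. First, each $U_i$ is quadratic. Convexity is the property that motivates this model, but convex regression is set aside there as too slow and too costly. Second, the regressors generated by the closed loop are stationary and ergodic with a nonsingular second-moment matrix. This persistent excitation condition concerns the trajectory of the algorithm, and it cannot be checked beforehand. We ask how well one can do with \emph{convexity alone and no excitation}.

We give one algorithm and three lower bounds. Before acting, the algorithm announces a \emph{certificate} $\bar r_t$, and with high probability $r_t\le\bar r_t$ at all times. The table summarizes the worst-case rates for convex Lipschitz users on a bounded domain with sub-Gaussian noise. An entry $d$ stands for $T^{(d+2)/(d+4)}$, up to logarithmic factors, with $n$, $N$ and the noise level fixed.

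\begin{center}
\begin{tabular}{llcc}
\hline
Engineering data & Criterion & Lower & Upper\\
\hline
i.i.d.\ or geometrically mixing & regret & $n$ & $n$\\
arbitrary & sum of certificates & $n+1$ & $n+1$\\
arbitrary, $n\ge2$ & regret & $n+\frac{n}{4n+6}$ & $n+1$\\
\hline
\end{tabular}
\end{center}

The first row determines the optimal regret exponent for stationary data streams. The law of the stream is unknown and unrestricted, the users' functions may be nonsmooth, and neither $V_i(\cdot;t)$ nor $\XX_t$ has to be convex. The second row says that certifying decisions against an arbitrary sequence costs exactly one extra dimension. The third says that the order in which engineering problems arrive changes the exponent even when no certificate is required.

The main tool is a theorem on convex regression in closed loop (Theorem~\ref{thm:band}). It gives a finite-sample confidence band that is valid along every trajectory. Measured at the visited points after all the data are in, the band has average width $\tilde O(T^{-2/(n+4)})$. Measured at each point just before the visit, it has average width $\tilde O(T^{-2/(n+5)})$. This replaces persistent excitation, in the way that the elliptical potential lemma does for linear models.

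These results concern the statistical cost of personalization. Our algorithm averages costs exactly over the network at each step, and its subproblems have polynomial size only for fixed $n$. It is much heavier than the scheme of~\cite{source}.

\paragraph*{Literature survey}
Personalized optimization was introduced with Gaussian process models in~\cite{simonetto}, and networked versions appear in~\cite{source,ospina}. For bandits with a Lipschitz cost, the classical rate is $T^{(n+1)/(n+2)}$~\cite{kleinberg}. The exponent $(n+2)/(n+4)$ is the one known for a fixed, twice differentiable cost~\cite{liu}. A fixed convex cost on a fixed convex set allows regret $\tilde O(\sqrt T)$~\cite{lattimore}, and~\cite{akhavan} treats costs that are H\"older continuous in a finite-dimensional context. In~\eqref{problem} the context is a whole function and a whole set. When both are convex, the decision--estimation framework~\cite{foster}, together with the entropy of convex functions~\cite{bronshtein}, suggests the exponent $(n+2)/(n+4)$ for arbitrary sequences. That route needs the total cost to be convex and gives no certificates. Theorem~\ref{thm:lower} shows that neither restriction can be removed for free.

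Confidence bands for convex functions were obtained in one dimension in~\cite{dumbgen}. In several dimensions they were obtained in~\cite{datta} for the white noise model, with width bounds under smoothness or local affinity. Adaptive sampling for uniform estimation was analyzed in one dimension in~\cite{simchowitz}. Efficient minimax estimators for i.i.d.\ designs with density bounded above and below are given in~\cite{kur}. To our knowledge, optimal width bounds for multivariate convex functions along arbitrary trajectories were not known.

Several ingredients are borrowed. Confidence sets defined by local sums of residuals follow~\cite{dumbgen,davies}. Bounding regret by accumulated widths is standard~\cite{russo}, as is choosing the most uncertain candidate~\cite{sui}. Certificates in our sense appear in~\cite{dann}, and monotonicity of the uncertainty is exploited for i.i.d.\ linear contexts in~\cite{zanette}. Our local norms are a functional form of Macbeath regions, and counting them through their slopes goes back to the theory of polytope approximation~\cite{dudley,arya}. The new steps are the count for a convex function that \emph{changes along the trajectory} (Lemma~\ref{lem:count}), its use in closed loop, and the constructions behind the last two rows of the table.

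\paragraph*{Notation}
The Euclidean norm is $\|\cdot\|$ and $\B$ is its closed unit ball. The class $\UU$ consists of the convex $1$-Lipschitz functions $g:\R^n\to\R$ with $|g(0)|\le1$. The convex conjugate of $F$ is $F^*$. The letters $c,C$ denote positive constants that depend only on $n$ and may change between occurrences. We write $U=\frac1N\sum_iU_i$ and $V=\frac1N\sum_iV_i$.

\section{Problem Assumptions}

We call $\theta_t=(\XX_t,V(\cdot;t))$ the \emph{engineering data} at time $t$. Let $\FF_t$ be the history up to and including the feedback of time $t$, with $\FF_t$ trivial for $t\le0$.

\begin{assumption}\label{ass:main}
(i) Each $U_i$ belongs to $\UU$.

(ii) The set $\XX_t\subseteq\B$ is nonempty and compact, and each $V_i(\cdot;t)$ is continuous on it. Before $x_t$ is chosen, $\XX_t$ is revealed to all agents and $V_i(\cdot;t)$ to agent $i$. Both may depend on $\FF_{t-1}$.

(iii) Agent $i$ observes $y_{i,t}=U_i(x_t)+e_{i,t}$. Given $\FF_{t-1}$, $\theta_t$ and $x_t$, the noises $e_{1,t},\dots,e_{N,t}$ are independent and satisfy $\E\exp(\lambda e_{i,t})\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda$, with $\sigma>0$ known.
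\end{assumption}

A convex Lipschitz function on $\B$ extends to $\R^n$ with the same Lipschitz constant. Up to scaling, (i) thus covers every convex Lipschitz user on a ball, including quadratic ones, provided bounds on its size and slope are known. The average feedback $\bar y_t=\frac1N\sum_iy_{i,t}$ measures $U(x_t)$ with sub-Gaussian noise of level $\nu:=\sigma/\sqrt N$.

The algorithm has an integer delay parameter $\tau\in[1,T]$. At time $t$ it uses only the feedback of times up to $t-\tau$, so $\tau=1$ means no delay. The next assumption is used only in Theorem~\ref{thm:regret}(ii).

\begin{assumption}\label{ass:stat}
There is a probability law $\mu$ such that, for every $t\le T$, the expected total variation distance between $\mu$ and the conditional law of $\theta_t$ given $\FF_{t-\tau}$ is at most $1/T$.
\end{assumption}

Suppose the engineering data are independent of the noise. Then the assumption holds with $\tau=1$ for i.i.d.\ data, and with $\tau=O(\log T)$ for stationary, geometrically $\beta$-mixing data. It requires no richness: $\mu$ may be a point mass, or may confine all decisions to a curve.

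\begin{assumption}\label{ass:net}
The agents communicate over a strongly connected digraph with a doubly stochastic weight matrix $\mathcal W$, whose minimal polynomial they know. They can perform $N-1$ communication rounds per time step.
\end{assumption}

This allows exact averaging in finite time~\cite{sundaram}. Indeed, the eigenvalue $1$ is simple, so the minimal polynomial is $(z-1)\varphi(z)$ with $\varphi(1)\ne0$ and $\deg\varphi\le N-1$. The columns of $\varphi(\mathcal W)$ are multiples of $\mathbf 1$, and $\mathbf 1^\top\varphi(\mathcal W)=\varphi(1)\mathbf 1^\top$. Hence $\varphi(\mathcal W)/\varphi(1)=\mathbf 1\mathbf 1^\top/N$.

Throughout, $T\ge4$, $\delta\in(0,1/T]$ and $\ell:=\log(1/\delta)$. The rates are expressed through
\begin{equation}\label{psi}
\Psi_d:=\Big(\frac{\sigma^2}{NT}\Big)^{\frac2{d+4}}+\Big(\frac\tau T\Big)^{\min\{1,\,2/d\}}.
\end{equation}
For fixed $N$ and $\sigma$, and $\tau=O(\log T)$, the first term dominates as $T\to\infty$.

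\section{Certified Personalized Distributed Algorithm}

\subsection{Distributed Algorithm Description}

Every agent maintains the same set $\CC_t\subseteq\UU$ of user models that agree with the feedback. It is defined in Section~\ref{sec:band}. Its envelopes and its width are
\[
\up_t(x)=\sup_{g\in\CC_t}g(x),\qquad \lo_t(x)=\inf_{g\in\CC_t}g(x),\qquad w_t=\up_t-\lo_t .
\]
For engineering data $\theta=(\XX,V)$, the decisions that the band cannot rule out are
\begin{equation}\label{plausible}
\mathcal P_t(\theta)=\Big\{x\in\XX:\ V(x)+\lo_t(x)\le\min_{z\in\XX}\big(V(z)+\up_t(z)\big)\Big\}.
\end{equation}
If $\CC_t$ is nonempty, both envelopes are $1$-Lipschitz, so this set is nonempty and compact. If $\CC_t$ is empty, we set $w_t=0$ and $\mathcal P_t(\theta)=\arg\min_\XX V$. Algorithm~\ref{algo} implements the most uncertain decision in $\mathcal P_t(\theta_t)$. Ties are broken by a fixed measurable rule, so all agents make the same choice.

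\begin{algorithm}[h]
\caption{Certified personalized optimization (agent $i$)}\label{algo}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State \textsc{Averaging:} obtain $V(\cdot;t)$ and, if $t>\tau$, $\bar y_{t-\tau}$.
\State \textsc{Learning:} form $\CC_t$ by~\eqref{confset}.
\State \textsc{Decision:} take $x_t\in\arg\max\{w_t(x):x\in\mathcal P_t(\theta_t)\}$ and announce $\bar r_t=2w_t(x_t)$.
\State \textsc{Feedback:} implement $x_t$ and record $y_{i,t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convex Regression in Closed Loop}\label{sec:band}

Let $\mathcal E$ be the finite family of test sets
\[
E=\{z\in\B:\|Az-b\|\le2n\},
\]
where $A\in\mathbb Z^{n\times n}$ and $b\in\mathbb Z^n$ have entries of modulus at most $252n^2T$. Let $k_s(E)$ be the number of times $j\le s$ with $x_j\in E$. Put $\eta^2=2\nu^2\log(2T|\mathcal E|/\delta)$, so that $\eta^2\le C\nu^2\ell$. For $t\le T+\tau$ define
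\begin{equation}\label{confset}
\CC_t=\Big\{g\in\UU:\ \Big|\sum_{j\le s,\ x_j\in E}\big(\bar y_j-g(x_j)\big)\Big|\le\eta\sqrt{k_s(E)}\quad\forall E\in\mathcal E,\ \forall s\le t-\tau\Big\}.
\end{equation}
These sets decrease with $t$, and $0\le w_t\le4$ on $\B$. The next theorem does not depend on how the decisions are chosen.

\begin{theorem}\label{thm:band}
Let Assumption~\ref{ass:main}(i) and (iii) hold, and let $x_1,\dots,x_T\in\B$ be generated by any nonanticipating rule. With probability at least $1-\delta$, $U\in\CC_t$ for all $t\le T+\tau$. Moreover, on every sample path:
\begin{enumerate}
\item[(i)] $\frac1T\sum_{t=1}^Tw_t(x_t)\le C\ell^3\Psi_{n+1}$;
\item[(ii)] $\frac1T\sum_{t=1}^Tw_{T+\tau}(x_t)\le C\ell^3\Psi_{n}$;
\item[(iii)] if each $x_t$ maximizes $w_t$ over $\B$, then $\max_\B w_T\le C\ell^3\Psi_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:band}. The gap between (i) and (ii) has a simple cause. A convex function can bend upward just outside the region explored so far. A trajectory that creeps outward keeps meeting this possibility, while hindsight resolves it everywhere except at the final frontier.

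\begin{remark}[A finite questionnaire]
Suppose that users may be asked about any point of $\B$. By (iii), $T$ questions per user produce a convex model $\up_T$ that is uniformly within $C\ell^3\Psi_n$ of $U$, with probability at least $1-\delta$. Minimizing $V(\cdot;t)+\up_T$ then has that accuracy at every later time, for any engineering sequence and with no further feedback.
\end{remark}

\subsection{Regret Analysis of Algorithm~\ref{algo}}

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{ass:main} and~\ref{ass:net} hold. With probability at least $1-\delta$, Algorithm~\ref{algo} satisfies $r_t\le\bar r_t$ for all $t\le T$. Moreover:
\begin{enumerate}
\item[(i)] For every engineering sequence, even an adaptively chosen one, and on every sample path,
\[
\sum_{t=1}^T\bar r_t\le C\ell^3\,T\,\Psi_{n+1}.
\]
\item[(ii)] If Assumption~\ref{ass:stat} also holds, then
\[
\E\sum_{t=1}^T\bar r_t\le C\ell^5\,T\,\Psi_n.
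\]
\end{enumerate}
In each case $\E R_T$ satisfies the same bound.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Neither bound involves the path length of the optimizers. The algorithm does not need to know $\mu$, and for a given $\tau$ the same algorithm achieves both bounds. The first term of~\eqref{psi} depends on the total number $NT$ of answers, although the users may all be different.

\subsection{Computational and communication complexity}

Suppose that $\XX_t$ is finite. Each value $\up_t(x)$ or $\lo_t(x)$ is the value of a second-order cone program. Its variables are the values and subgradients of $g$ at $0,x,x_1,\dots,x_{t-\tau}$. Its constraints are the subgradient inequalities, the bounds defining $\UU$, and the $T^{O(n^2)}$ linear inequalities in~\eqref{confset}. Any feasible point extends to a member of $\CC_t$ as a maximum of affine functions. Each communication round sends $|\XX_t|+1$ scalars per link. If $\XX_t$ is infinite and $V(\cdot;t)$ is $L$-Lipschitz, restricting to a $1/T$-net adds at most $(L+1)/T$ to each $r_t$.

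If the engineering data are available $N-1$ steps ahead and $\tau\ge N$, the averaging can be pipelined. One exchange per time step, with longer messages, then produces the same decisions.

\section{Lower Bounds}

An algorithm is \emph{certified} if it announces $\bar r_t\ge0$ together with $x_t$, before the feedback of time $t$, and
\[
\PP(r_t\le\bar r_t\ \text{for all }t\le T)\ge3/4
\]
on every instance that satisfies Assumption~\ref{ass:main}. Algorithm~\ref{algo} is certified. The following bounds apply even to centralized, randomized algorithms with no delay.

\begin{theorem}\label{thm:lower}
Let the noises be independent $\mathcal N(0,\sigma^2)$, and suppose that $\zeta:=\sigma^2/(NT)\le1$.
\begin{enumerate}
\item[(i)] There is an i.i.d.\ law for the engineering data, with $\XX_t=\B$ and strongly convex quadratic costs, for which every algorithm has
\[
\E R_T\ge c\,T\zeta^{2/(n+4)}
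\]
for some users in $\UU$ that are smooth and strongly convex on $\B$.
\item[(ii)] There is a deterministic engineering sequence, with segments as decision sets and linear costs, on which every certified algorithm has
\[
\E\sum_{t=1}^T\bar r_t\ge c\,T\zeta^{2/(n+5)}
\]
when $U_1=\dots=U_N=0$.
\item[(iii)] Let $n\ge2$ and $d_n=n+\frac n{4n+6}$. There is a deterministic engineering sequence, with finite decision sets, on which every algorithm has
\[
\E R_T\ge c\,T\zeta^{2/(d_n+4)}
\]
for some users in $\UU$.
\end{enumerate}
The sequences in (ii) and (iii) may be known to the algorithm in advance.
\end{theorem}

The proof is in Appendices~\ref{app:lb1}--\ref{app:lb3}. Parts (i) and (ii) match Theorem~\ref{thm:regret} in both $T$ and $N$, up to logarithms, whenever the first term of~\eqref{psi} dominates. Part (i) uses a standard argument. Part (iii) sweeps the domain with many small convex arcs, each of which may hide a better decision at the moment it is offered. For $n=2$ it gives regret at least $T^{29/43}$, against $T^{2/3}$ for stationary data and the general upper bound $T^{5/7}$.

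\section{Conclusions}

Convex Lipschitz user functions can be learned in closed loop without a parametric model and without persistent excitation. In fixed dimension, and up to logarithms, we determined the optimal regret for i.i.d.\ or geometrically mixing engineering data and the optimal certificates for arbitrary data. We did not determine the optimal regret without certificates for arbitrary data. For $n\ge2$, its effective dimension lies between $n+\frac n{4n+6}$ and $n+1$. It also remains open whether our rates can be reached with messages as short as those of gradient tracking.

\appendix
\section{Appendix}

Let $\eps_j=2^{2-j}$, and let $J\le C\ell$ be the last index with $\eps_J\ge1/T$. Except in the lower bounds, $\eps$ denotes a number in $[1/T,2]$. Put
\[
\rho=\frac1{84n},\qquad K_d(\eps)=\ell^2\big(\tau+\nu^2\eps^{-2}\big)\eps^{-d/2}.
\]

\subsection{Intermediate Results}

For $H\in\UU$ and $x\in\B$, set $F=H+\frac12\|\cdot\|^2$ and consider the $\eps$-subdifferential
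\[
\partial_\eps F(x)=\{\xi:\ F(z)\ge F(x)+\xi^\top(z-x)-\eps\ \ \forall z\in\R^n\}.
\]
We show below that it is a compact convex set with nonempty interior. Write its inscribed ellipsoid of largest volume as $p+S\B$, with $S$ symmetric positive definite. John's theorem~\cite{ball} states that
\begin{equation}\label{john}
p+S\B\subseteq\partial_\eps F(x)\subseteq p+nS\B.
\end{equation}
We define the \emph{local norm} of $H$ at $x$, and an associated remainder, by
\[
|v|_{H,x}=\|Sv\|/\eps,\qquad D(z)=F(z)-F(x)-p^\top(z-x).
\]
The following four lemmas are proved in Appendices~\ref{app:first}--\ref{app:last}.

\begin{lemma}[Local geometry]\label{lem:geom}
Write $|\cdot|=|\cdot|_{H,x}$.
\begin{enumerate}
\item[(a)] $\|p\|\le4$, and the eigenvalues of $S$ lie in $[\sqrt\eps/n,3]$. In particular, $\|v\|\le n\sqrt\eps\,|v|$.
\item[(b)] $D(z)\ge\eps(|z-x|-1)$ for all $z\in\R^n$.
\item[(c)] Let $G:\R^n\to\R$ be convex, with $G\le F$ and $G(x)\ge F(x)-2\eps$. If $|v|\le1/(3n)$, then
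\[
\big|G(x+v)-G(x)-p^\top v\big|\le7n\eps|v|.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Uncertain points have few neighbors]\label{lem:avg}
Let $t\le T+\tau$, $x\in\B$ and $w_t(x)>\eps$. Let $H\in\UU$ satisfy $H\ge\up_t$ and $H(x)\le\lo_t(x)+2\eps$. Then at most $16\eta^2/\eps^2$ times $s\le t-\tau$ have $|x_s-x|_{H,x}\le\rho$.
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Let $H_1\ge\dots\ge H_M$ belong to $\UU$, and let $z_1,\dots,z_M\in\B$ satisfy $H_k(z_k)\le H_M(z_k)+2\eps$. Suppose that, for each $k$, at most $m$ indices $j\le k$ have $|z_j-z_k|_{H_k,z_k}\le\rho$. Then
\[
M\le Cm\ell\,\eps^{-(n+1)/2}.
\]
If $H_1=\dots=H_M$, then $M\le Cm\ell\,\eps^{-n/2}$.
\end{lemma}

\begin{lemma}[Summation]\label{lem:sum}
Let $a_1,\dots,a_T\in[0,4]$ be random or deterministic, let $\Lambda\ge1$, and let $d\in\{n,n+1\}$. Suppose that for each $j=1,\dots,J$, the expected number of $t$ with $a_t\in(\eps_j,2\eps_j]$ is at most $\Lambda K_d(\eps_j)$. Then $\frac1T\E\sum_ta_t\le C\Lambda\ell^3\Psi_d$.
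\end{lemma}

\subsection{Proof of Theorem~\ref{thm:band}}\label{app:band}

Fix $E\in\mathcal E$ and $k\in\{1,\dots,T\}$, and let $Z_s=\sum_{j\le s,\,x_j\in E}(\bar y_j-U(x_j))$. For every $\lambda$, the process
\[
\exp\big(\lambda Z_s-\lambda^2\nu^2k_s(E)/2\big)
\]
is a nonnegative supermartingale. Take $\lambda=\pm\eta/(\nu^2\sqrt k)$. By the maximal inequality, the probability that some $s$ has $k_s(E)=k$ and $|Z_s|>\eta\sqrt k$ is at most $2e^{-\eta^2/(2\nu^2)}$. A union bound over $E$ and $k$ proves the coverage claim.

Next we establish two pathwise counts. The first is
\begin{equation}\label{moving}
\#\{t\le T:\ \eps<w_t(x_t)\le2\eps\}\le CK_{n+1}(\eps).
\end{equation}
The second holds for every $s\le T+\tau$:
\begin{equation}\label{frozen}
\#\{t\le T:\ w_{\max\{s,t\}}(x_t)>\eps,\ \ w_s(x_t)\le2\eps\}\le CK_n(\eps).
\end{equation}
Put $m=\tau+16\eta^2/\eps^2$, so that $m\le C\ell(\tau+\nu^2\eps^{-2})$.

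For~\eqref{moving}, list the times as $t_1<\dots<t_M$. The sets $\CC_{t_k}$ are nonempty because their widths are positive. Hence the functions $H_k=\up_{t_k}$ belong to $\UU$ and decrease with $k$. With $z_k=x_{t_k}$, nestedness gives
\[
H_k(z_k)\le\lo_{t_k}(z_k)+2\eps\le H_M(z_k)+2\eps.
\]
Lemma~\ref{lem:avg} bounds the number of neighbors of $z_k$ up to time $t_k-\tau$, and there are at most $\tau$ further times up to $t_k$. Thus Lemma~\ref{lem:count} applies with this $m$, and~\eqref{moving} follows.

For~\eqref{frozen}, use the single function $H=\up_s$. If $t$ is counted and $t'=\max\{s,t\}$, then $\emptyset\ne\CC_{t'}\subseteq\CC_s$. Therefore $H\ge\up_{t'}$ and $H(x_t)\le\lo_{t'}(x_t)+2\eps$. By Lemma~\ref{lem:avg} at time $t'$, at most $m$ times $j\le t$ have $|x_j-x_t|_{H,x_t}\le\rho$. The second part of Lemma~\ref{lem:count} gives~\eqref{frozen}.

Part (i) follows from~\eqref{moving} and Lemma~\ref{lem:sum}. Part (ii) follows in the same way from~\eqref{frozen} with $s=T+\tau$.

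For (iii), the sequence $a_t=\max_\B w_t=w_t(x_t)$ is nonincreasing. If $s$ is the first time with $a_s\in(\eps,2\eps]$, then every time with this property is counted in~\eqref{frozen}. Lemma~\ref{lem:sum} gives $a_T\le\frac1T\sum_ta_t\le C\ell^3\Psi_n$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Suppose that $U\in\CC_t$, and let $x^\star$ minimize $f(\cdot;t)$ on $\XX_t$. Then $x^\star\in\mathcal P_t(\theta_t)$, so $w_t(x^\star)\le w_t(x_t)$. By~\eqref{plausible},
\begin{align*}
f(x_t;t)&\le V(x_t;t)+\lo_t(x_t)+w_t(x_t)\\
&\le V(x^\star;t)+\up_t(x^\star)+w_t(x_t)\le f(x^\star;t)+2w_t(x_t).
\end{align*}
The certificates are therefore valid with probability at least $1-\delta$. On any sample path, the choice of $x_t$ ensures $V(x_t;t)\le V(x^\star;t)+4$, and hence $r_t\le6$. Thus
\[
\E R_T\le\E\sum_t\bar r_t+6\delta T.
\]
Since $\delta T\le1\le T\Psi_d$, it suffices to bound the certificates. Part (i) is then Theorem~\ref{thm:band}(i).

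For (ii), define
\[
\omega_t(\theta)=\max_{x\in\mathcal P_t(\theta)}w_t(x),\qquad \pi_t(\eps)=\E\,\mu\{\theta:\omega_t(\theta)>\eps\}.
\]
As long as $\CC_t$ is nonempty, the band shrinks and so does $\mathcal P_t(\theta)$. Afterwards $\omega_t=0$. Hence $\omega_t(\theta)$ and $\pi_t(\eps)$ are nonincreasing in $t$. Also $\pi_t(4)=0$. For $s\le t$ the function $\omega_s$ is determined by $\FF_{t-\tau}$, so Assumption~\ref{ass:stat} gives, for every $a\ge0$,
\begin{equation}\label{mix}
\big|\PP(\omega_s(\theta_t)>a)-\pi_s(a)\big|\le1/T.
\end{equation}

Fix $1\le s\le s'\le T$. Suppose that $t\in[s,s']$ has $\omega_t(\theta_t)>\eps$ and $\omega_s(\theta_t)\le2\eps$. Then $w_t(x_t)>\eps$. Moreover $x_t\in\mathcal P_t(\theta_t)\subseteq\mathcal P_s(\theta_t)$, so $w_s(x_t)\le2\eps$. By~\eqref{frozen},
\[
\sum_{t=s}^{s'}\Big(\mathbf 1\{\omega_t(\theta_t)>\eps\}-\mathbf 1\{\omega_s(\theta_t)>2\eps\}\Big)\le CK_n(\eps).
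\]
Take expectations, and use~\eqref{mix}, monotonicity and $K_n(\eps)\ge c$. This yields
\begin{equation}\label{window}
\pi_{s'}(\eps)\le\pi_s(2\eps)+\frac{CK_n(\eps)}{s'-s+1}.
\end{equation}

Given $t\le T$, let $h=\lfloor(t-1)/J\rfloor$ and $s_i=1+ih$ for $0\le i\le J$. Then $s_i\le t$ and $h+1\ge t/J$. Apply~\eqref{window} to $(s,s',\eps)=(s_{i-1},s_i,\eps_i)$ for $i=1,\dots,j$. Since $\eps_0=4$ and $K_n(\eps_i)\ge\sqrt2K_n(\eps_{i-1})$,
\[
\pi_t(\eps_j)\le\pi_{s_j}(\eps_j)\le\frac{CJ}{t}K_n(\eps_j).
\]
Sum over $t$ and use~\eqref{mix} again. The expected number of times with $w_t(x_t)>\eps_j$ is at most $C\ell^2K_n(\eps_j)$. Lemma~\ref{lem:sum} with $\Lambda=C\ell^2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(i)}\label{app:lb1}

In all three lower bounds, the agents have the same $U_i=U$ and the same $V_i=V$. For two user functions $U$ and $U'$, the divergence between the laws of the history is
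\begin{equation}\label{kl}
\mathrm{KL}=\frac1{2\nu^2}\,\E_U\sum_s\big(U(x_s)-U'(x_s)\big)^2,
\end{equation}
where the sum runs over the feedback observed so far~\cite[Ch.~15]{book}. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Fix a smooth function $\psi$ that vanishes outside $\B$, with $|\psi|,\|\nabla\psi\|,\|\nabla^2\psi\|\le1/4$ and $\kappa:=\|\nabla\psi(0)\|>0$. For $h\le1/4$, choose $Q\ge ch^{-n}$ points $z_j\in\frac12\B$ such that the balls $z_j+h\B$ are disjoint. For $a\in\{\pm1\}^Q$, set
\[
U_a(x)=\tfrac14\|x\|^2+\sum_{j=1}^Qa_jh^2\psi\big((x-z_j)/h\big),\qquad x\in\B.
\]
This function is smooth, strongly convex and $1$-Lipschitz on $\B$, and it extends to a member of $\UU$. At each time draw $j$ uniformly and independently, and let $V(x;t)=\frac12\|x-\frac32z_j\|^2$.

Given $j$, the total cost $f_a$ equals $\frac34\|x-z_j\|^2$ plus the bumps and a constant. Its gradient is $2$-Lipschitz and has norm $\kappa h$ at $z_j$. A gradient step shows that $f_a(z_j)-\min_\B f_a\ge\kappa^2h^2/4$. Let $a^j$ be $a$ with its $j$-th sign reversed. The convex function $f_a+f_{a^j}$ has zero gradient at $z_j$. Hence, at every decision, the regrets under $a$ and $a^j$ add up to at least $\kappa^2h^2/2$.

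Let $\mathrm{TV}_{a,j}$ be the total variation distance between the laws of the history under $a$ and $a^j$. The current index $j$ is independent of the past. Averaging over $a$ and $j$ therefore gives
\[
\operatorname{avg}_a\E_ar_t\ge\frac{\kappa^2h^2}4\big(1-\operatorname{avg}_{a,j}\mathrm{TV}_{a,j}\big).
\]
The functions $U_a$ and $U_{a^j}$ differ on $\B$ by at most $h^2/2$, and only on $z_j+h\B$. By~\eqref{kl} and Jensen's inequality,
\[
\operatorname{avg}_j\mathrm{TV}_{a,j}\le\sqrt{Th^4/(16Q\nu^2)}.
\]
This is at most $1/2$ for $h=c\zeta^{1/(n+4)}$ with $c$ small enough. Summing over $t$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $\eps\le1/8$. Choose at least $c\eps^{-(n-1)/2}$ unit vectors $u_j$ with $u_i^\top u_j\le1-4\eps$ for $i\ne j$; for $n=1$, one vector suffices. Let $\varrho_k=\frac12+2k\eps$ for $0\le k\le1/(4\eps)$.

Each pair $(k,j)$ receives a block of $\lceil\nu^2/(16\eps^2)\rceil$ consecutive times, and the blocks are ordered by increasing $k$. In block $(k,j)$, the decision set is the segment $[0,\varrho_ku_j]$ and $V(x;t)=-\frac12u_j^\top x$. The blocks have total length at least $c\nu^2\eps^{-(n+5)/2}$. This is at least $T$ for $\eps=c\zeta^{2/(n+5)}$ with $c$ small enough. We truncate the sequence at time $T$.

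Fix a time $t$ in block $(k,j)$, and compare $U=0$ with
\[
g(x)=\max\{0,\ u_j^\top x-\varrho_k+2\eps\}\in\UU.
\]
The function $g$ vanishes on every earlier segment, and it is at most $2\eps$ on the current one. At most $\nu^2/(16\eps^2)$ times of the current block precede $t$. By~\eqref{kl}, the two laws of $(x_t,\bar r_t)$ are within total variation distance $1/4$.

Write $x_t=(\varrho_k-a)u_j$. The regret is $a/2$ under $U=0$ and $|a-2\eps|/2$ under $U=g$. Since the algorithm is certified,
\[
\PP_0(\bar r_t<\eps/2,\ a\ge\eps)\le\tfrac14,\qquad \PP_g(\bar r_t<\eps/2,\ a<\eps)\le\tfrac14.
\]
It follows that $\PP_0(\bar r_t<\eps/2)\le3/4$. Thus $\E_0\bar r_t\ge\eps/8$ at every time. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}\label{app:lb3}

We construct the instance at unit scale and rescale it at the end.

\emph{Arcs.} Fix an integer $m\ge2$. For $i=1,\dots,m$ let
\[
u_i=\Big(\frac im,\ -\frac{mi+i^2}{m^4},\ 0,\dots,0\Big),\qquad q_i=\big(m^2+2mi,\ m^4,\ 0,\dots,0\big).
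\]
Then $\|u_i\|\le2$, $\|q_i\|\le2m^4$, and $q_i^\top u_j=2ij-j^2$. Consequently
\begin{equation}\label{arc}
q_i^\top(u_j-u_i)=-(i-j)^2.
\end{equation}

\emph{Sites and phases.} Let $S$ be the least multiple of $2m^4$ that is at least $4m^{4+6/n}$. Then $S\le6m^{4+6/n}$. A \emph{site} is a point $z=12a$, where $a\in\{0,\dots,S-1\}^n$ satisfies
\[
(a_2\bmod2m^4)<m^4,\qquad(a_1\bmod2m^2)<m^2.
\]
Its \emph{phase} is this pair of residues, and phases are ordered lexicographically. There are $m^6$ phases, each with $P=S^n/(4m^6)$ sites. The \emph{arc} of $z$ is $\{z+u_j:j\le m\}$. Define the affine functions
\[
A_z(x)=z^\top x-\tfrac12\|z\|^2,\qquad L_{z,i}(x)=A_z(x)+q_i^\top(x-z-u_i).
\]

Let $z'\ne z$ be sites, and put $\Delta=z'-z$ and $x=z'+u_j$. Since $\|\Delta\|\ge12$,
\begin{equation}\label{sep}
A_z(x)-A_{z'}(x)=-\tfrac12\|\Delta\|^2-\Delta^\top u_j\le-\tfrac14\|\Delta\|^2-12.
\end{equation}
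We claim that
\begin{equation}\label{hidden}
L_{z,i}\le A_{z'}-12\quad\text{on the arc of }z'
\end{equation}
if $\|\Delta\|\ge8m^4$, and also if the phase of $z'$ is not later than that of $z$. By~\eqref{arc} and~\eqref{sep}, it is enough to show that $q_i^\top\Delta\le\frac14\|\Delta\|^2$. This is clear when $\|\Delta\|\ge8m^4$. In the second situation, write $\alpha=m^2+2mi\le3m^2$ and consider three cases.
\begin{itemize}
\item If $\Delta_2<0$, then $\alpha\Delta_1-\frac14\Delta_1^2+m^4\Delta_2\le\alpha^2-12m^4<0$.
\item If $\Delta_2>0$, the order of the residues forces $\Delta_2>12m^4$, so $\|\Delta\|\ge8m^4$.
\item If $\Delta_2=0$, the order of the residues forces $\Delta_1\le0$ or $\Delta_1>12m^2$. In both cases $\alpha\Delta_1\le\frac14\Delta_1^2$.
\end{itemize}
This proves the claim.

\emph{The random user function.} For $k=1,\dots,m^6$ in turn, call a site of phase $k$ \emph{free} if its distance from each of $z_1,\dots,z_{k-1}$ is at least $8m^4$. Draw $z_k$ uniformly among the free sites, and draw $j_k$ uniformly from $\{1,\dots,m\}$. Each earlier $z_l$ excludes at most $m^2(2m^4)^{n-2}$ sites of phase $k$. In total at most $2^{n-2}m^{4n}\le P/2$ sites are excluded, so at least $P/2$ are free. Let $W$ be the pointwise maximum of
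\[
A_z\quad(z\text{ a site other than the }z_k),\qquad L_{z_k,i}\quad(1\le k\le m^6,\ i\ne j_k).
\]

In phase $k$, the decision set is the union of the arcs of that phase. The engineering cost is $V=-A_z$ on the arc of $z$. These data are deterministic. For $x$ on the arc of a site $z$ of phase $k$, relations~\eqref{arc}--\eqref{hidden} give
\begin{equation}\label{needle}
V(x)+W(x)=b_k(x)-\mathbf 1\{x=z_k+u_{j_k}\},
\end{equation}
where
\[
b_k(x)=\max\Big\{0,\ \max_{l<k,\ i\ne j_l}\big(L_{z_l,i}(x)-A_z(x)\big)\Big\}.
\]
The function $b_k$ is nonnegative, vanishes on the arcs of free sites, and depends only on the draws before phase $k$. In particular, the feedback from earlier phases does not depend on the draws of phase $k$ or later.

\emph{Rescaling.} Put $\Gamma=13\sqrt nS$ and $\eps=\Gamma^{-2}$. All arc points, and the slopes of all affine pieces of $W$, have norm at most $\Gamma$. Also $|W(0)|\le\Gamma^2$. Divide the decisions by $\Gamma$ and multiply the costs by $\eps$. The decision sets then lie in $\B$, and $U(x)=\eps W(\Gamma x)$ belongs to $\UU$.

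\emph{Regret.} Let $Q_0=mP/2\ge4$, and let each phase last $\lceil Q_0\nu^2/(4\eps^2)\rceil$ times. Condition on the draws before phase $k$. By~\eqref{needle}, the optimal decision $x^\star$ is uniform over $Q\ge Q_0$ candidates, and every other decision has regret at least $\eps$.

Let $\PP_0$ be the law of the history when the indicator in~\eqref{needle} is deleted. Fix a time $t$ in phase $k$. By~\eqref{kl}, the divergences from $\PP_0$ to the $Q$ alternatives, before the feedback of time $t$, sum to at most $Q_0/8$. Pinsker's and Jensen's inequalities give
\[
\PP(x_t=x^\star)\le\frac1Q+\sqrt{\frac{Q_0}{16Q}}\le\frac12.
\]
Thus $\E r_t\ge\eps/2$ at every time.

Finally, put $\chi=(4n+6)/n$. Then $S$ is of order $m^\chi$, and $d_n=n+1/\chi$. The phases have total length at least
\[
\frac{mS^n\nu^2}{32\eps^2}\ge c\nu^2m^{\chi(d_n+4)}.
\]
This is at least $T$ for $m=\lceil C\zeta^{-1/(\chi(d_n+4))}\rceil$ with $C$ large enough. For this choice, $\eps\ge c\zeta^{2/(d_n+4)}$. Truncate the sequence at time $T$. Some realization of $U$ then has $\E R_T\ge T\eps/2$. \qed

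\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:first}

Let $q_0\in\partial F(x)$. Since $F$ is $1$-strongly convex, $\partial_\eps F(x)$ contains $q_0+\sqrt{2\eps}\,\B$. On the other hand,
\[
F(x+u)\le F(x)+\|u\|+x^\top u+\tfrac12\|u\|^2.
\]
Every $\xi\in\partial_\eps F(x)$ therefore satisfies $\|\xi-x\|\le1+\sqrt{2\eps}\le3$. The set is closed and convex, so~\eqref{john} applies, and (a) follows from these two inclusions.

For (b), apply the definition of $\partial_\eps F(x)$ to $\xi=p+Su$ and maximize over $u\in\B$.

For (c), we first show that $D(x+v)\le\eps/3$ when $|v|\le1/(3n)$. The function
\[
\gamma(\xi)=F(x)+F^*(\xi)-\xi^\top x
\]
is convex, vanishes at $q_0$, and satisfies $\partial_\eps F(x)=\{\gamma\le\eps\}$. For $q_1\in\partial F(x+v)$,
\[
\gamma(q_1)=F(x)-F(x+v)+q_1^\top v\le(q_1-q_0)^\top v.
\]
Suppose that $\gamma(q_1)>\eps$, and put $\lambda=\eps/\gamma(q_1)$. Both $q_0$ and $q_0+\lambda(q_1-q_0)$ lie in $\partial_\eps F(x)$. By~\eqref{john},
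\[
\eps=\lambda\gamma(q_1)\le\lambda(q_1-q_0)^\top v\le2n\eps|v|<\eps,
\]
which is a contradiction. Hence $q_1\in\partial_\eps F(x)$, and
\[
D(x+v)\le(q_1-p)^\top v\le n\eps|v|\le\eps/3.
\]

Now let $\phi(v)=G(x+v)-G(x)-p^\top v$. This function is convex and vanishes at $0$. On the ball $|v|\le1/(3n)$ it satisfies $\phi(v)\le D(x+v)+2\eps\le7\eps/3$. Convexity then gives $\phi(v)\le7n\eps|v|$ on that ball, and also $\phi(v)\ge-\phi(-v)$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Write $|\cdot|=|\cdot|_{H,x}$, and let $A_0=nS/(\rho\eps)$. Then $\|A_0v\|=n|v|/\rho$ and $\|A_0\|\le252n^2T$. Round the entries of $A_0$ and $A_0x$ to the nearest integers to obtain $A$ and $b$. For $z\in\B$, the vectors $Az-b$ and $A_0(z-x)$ differ by at most $n$ in norm. The corresponding test set $E\in\mathcal E$ therefore satisfies
\[
\{z\in\B:|z-x|\le\rho\}\subseteq E\subseteq\{z:|z-x|\le3\rho\}.
\]

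Take $g,g'\in\CC_t$ and let $h=g-g'$. Lemma~\ref{lem:geom}(c) applies to both $g+\frac12\|\cdot\|^2$ and $g'+\frac12\|\cdot\|^2$. Hence, for $z\in E$,
\[
|h(z)-h(x)|\le14n\eps\cdot3\rho=\eps/2.
\]
Let $k=k_{t-\tau}(E)$, and assume $k\ge1$, since otherwise there is nothing to prove. By~\eqref{confset}, the sum of $h$ over these $k$ points has modulus at most $2\eta\sqrt k$. Thus $|h(x)|\le\eps/2+2\eta/\sqrt k$. Taking the supremum over $g$ and $g'$ gives
\[
\eps<w_t(x)\le\eps/2+2\eta/\sqrt k,
\]
so $k<16\eta^2/\eps^2$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

The idea is to assign to each point a tube of slopes, and to show that few tubes can meet at the same slope and the same height.

Let $F_k=H_k+\frac12\|\cdot\|^2$ and $G=F_M$. Let $p_k$, $S_k$, $D_k$ and $|\cdot|_k$ be the local objects of $H_k$ at $z_k$. By Lemma~\ref{lem:geom}(a), the indices split into at most $C\ell$ classes, within each of which the determinants $\det S_k$ differ by a factor of at most $2$. It suffices to bound the size of one class $I$.

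For $k\in I$ choose $q_k\in\partial G(z_k)$, so that $\|q_k\|\le2$. Define
\begin{align*}
Z_k&=\Big\{(1-\lambda)q_k+\lambda p_k+v:\ \tfrac12\le\lambda\le1,\ \|v\|\le\tfrac{\sqrt\eps}{4n}\Big\}\subseteq5\B,\\
\gamma_k(\xi)&=G(z_k)+G^*(\xi)-\xi^\top z_k\ge0.
\end{align*}

\emph{Step 1: bounded overlap.} We claim that, for every $\xi\in\R^n$ and $a\in\R$,
\begin{equation}\label{overlap}
\#\{k\in I:\ \xi\in Z_k,\ \ a\le\gamma_k(\xi)\le a+\eps\}\le Cm.
\end{equation}
Let $j<k$ belong to this set, and put $u=z_j-z_k$. Then
\[
G(z_j)-G(z_k)-\xi^\top u=\gamma_j(\xi)-\gamma_k(\xi)\le\eps.
\]
Write $\xi=(1-\lambda)q_k+\lambda p_k+v$ as in the definition of $Z_k$. We have
\begin{align*}
G(z_j)-G(z_k)-q_k^\top u&\ge0,\\
G(z_j)-G(z_k)-p_k^\top u&\ge D_k(z_j)-2\eps,\\
v^\top u&\le\tfrac14\eps|u|_k.
\end{align*}
The second inequality uses $G(z_j)\ge F_j(z_j)-2\eps\ge F_k(z_j)-2\eps$ and $G\le F_k$. The third uses Lemma~\ref{lem:geom}(a). Since $\lambda\ge1/2$, these bounds give $D_k(z_j)\le4\eps+\frac12\eps|u|_k$. Combining this with Lemma~\ref{lem:geom}(b),
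\begin{equation}\label{close}
|z_j-z_k|_k\le10,\qquad D_k(z_j)\le9\eps.
\end{equation}

Next we compare the two norms. We have $F_k\le F_j$ and $F_k(z_j)\ge G(z_j)\ge F_j(z_j)-2\eps$. Lemma~\ref{lem:geom}(c), applied at $z_j$, shows that for $|y|_j\le1/(3n)$,
\[
F_k(z_j+y)+F_k(z_j-y)-2F_k(z_j)\le5\eps.
\]
By~\eqref{close}, $D_k(z_j+y)+D_k(z_j-y)\le23\eps$. Lemma~\ref{lem:geom}(b) now gives
\[
2|y|_k\le|u+y|_k+|u-y|_k\le25.
\]
Hence $|\cdot|_k\le38n|\cdot|_j$, which means that all singular values of $S_kS_j^{-1}$ are at most $38n$. Their product is at least $1/2$, because $j$ and $k$ lie in the same class. Therefore
\begin{equation}\label{compare}
|\cdot|_j\le\kappa|\cdot|_k,\qquad\kappa:=2(38n)^{n-1}.
\end{equation}

Let $k$ now be the largest index in the set in~\eqref{overlap}. By~\eqref{close}, all the corresponding points lie in the ball $|z-z_k|_k\le10$. Partition this ball into at most $C$ pieces of $|\cdot|_k$-diameter at most $\rho/\kappa$. Within one piece, let $j$ be the largest index. By~\eqref{compare}, every index $i$ in that piece satisfies $|z_i-z_j|_j\le\rho$. By hypothesis there are at most $m$ such indices. This proves~\eqref{overlap}.

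\emph{Step 2: a fixed function.} Suppose that all $H_k$ coincide. The ball of radius $\sqrt\eps/(4n)$ about $p_k$ lies in $Z_k$. It also lies in $p_k+S_k\B\subseteq\partial_\eps G(z_k)$, where $0\le\gamma_k\le\eps$. By~\eqref{overlap} with $a=0$, each point of $5\B$ belongs to at most $Cm$ of these balls. Comparing volumes gives $|I|\le Cm\eps^{-n/2}$.

\emph{Step 3: decreasing functions.} In general, strong convexity of $G$ gives
\[
\gamma_k(\xi)\le\tfrac12\|\xi-q_k\|^2.
\]
Put $h_k=\|p_k-q_k\|+\sqrt\eps$. On $Z_k$ we have $\gamma_k+\eps\le2h_k^2$. The set $Z_k$ is the sum of a segment of length $\frac12\|p_k-q_k\|$ and a ball of radius $\sqrt\eps/(4n)$, so its volume is at least $ch_k\eps^{(n-1)/2}$. Hence
\begin{equation}\label{tube}
\int_{Z_k}\frac{d\xi}{\sqrt{\gamma_k(\xi)+\eps}}\ge c\,\eps^{(n-1)/2}.
\end{equation}
For $\xi\in5\B$ we have $\gamma_k(\xi)\le25$. Applying~\eqref{overlap} with $a=i\eps$ gives
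\[
\sum_{k\in I:\ \xi\in Z_k}\frac1{\sqrt{\gamma_k(\xi)+\eps}}\le Cm\sum_{i=0}^{\lfloor25/\eps\rfloor}\frac1{\sqrt{(i+1)\eps}}\le\frac{Cm}\eps.
\]
Integrate over $5\B$ and compare with~\eqref{tube}. The result is $|I|\le Cm\eps^{-(n+1)/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:last}

Terms not exceeding $\eps_J$ contribute at most $2/T\le2\Psi_d$ to the average. For $\eps=\eps_j$, the terms in $(\eps,2\eps]$ contribute at most $2\eps\min\{1,\Lambda K_d(\eps)/T\}$ in expectation. This is bounded by
\[
2\Lambda\ell^2\Big(\min\Big\{\eps,\ \frac\tau T\eps^{1-d/2}\Big\}+\min\Big\{\eps,\ \frac{\nu^2}T\eps^{-1-d/2}\Big\}\Big).
\]
The second minimum is at most $(\nu^2/T)^{2/(d+4)}$. The first is at most $(\tau/T)^{2/d}$ when $d\ge2$, and at most $\sqrt2\,\tau/T$ when $d=1$. Summing over the $J\le C\ell$ levels proves the lemma. \qed

\end{document}
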